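# Memory Time of Sparse Self-Exciting Generalized Linear Models and the Arithmetic of Their Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a binary self-exciting generalized linear model with a few active lags can remember its initial history. With two excitatory lags, or with a convex or concave link, a model of order $p$ forgets in $\mathcal O(p\log p)$ steps. Under the logistic link, three lags suffice for a memory of $\exp(\Theta(\sqrt p))$ steps, and the memory is governed by the shortest integer relation among the lags. For models triggered by two coincident spikes, we determine the mixing time up to a constant factor at high gain. On an open set of fixed parameters we also obtain nearly matching exponents as $p$ grows. For equal weights and general thresholds, we determine the order of the high-gain exponent for typical lags, and find that no fixed number of lags does better than three.

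## I. Introduction

Generalized linear models (GLMs) with spike-history covariates are a standard description of neuronal activity [2]. The fitted history kernels are often long and sparse. Kazemipour, Wu and Babadi [1] studied the recovery of such kernels from short recordings, and later work treated multivariate and mixture models [3], [4].

These analyses use assumptions under which the process forgets its past quickly. In [1] the spiking probability is kept below $1/2$ for this purpose. Elsewhere the usual assumption is a contraction condition, which limits the slope of the link times the total weight [3]–[6]. Fitted models need not satisfy either assumption. For instance, the logistic model of retinal data in [1] is fitted without constraints. Fitted GLMs can also stay quiet for a long time and then jump to a runaway state, which has been studied by mean-field approximation and simulation [7], [8].

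Rigorous results on long memory come from other models. Bramson and Kalikow [9] obtain permanent memory from majorities over unboundedly many lags. Toom [10] showed that a noisy planar automaton taking the majority of three cells has two stable phases; see [11]–[13] for later proofs. On an $m\times m$ torus, under general noise of rate $\epsilon$, the estimate of [12] gives a lifetime of at least about $(C\epsilon^{1/12})^{-m}$. We know of no matching bounds for such lifetimes, whose exponents have been estimated numerically [14].

In this paper, we ask how the *positions* of a fixed number of lags determine the memory of a single self-exciting process. The answer is arithmetic. A quiet logistic neuron ignites when two different chains of delays, started by one spontaneous spike, arrive in the same bin. We prove that the cheapest such coincidence gives the exact high-gain exponent of the mixing time. As a result, moving one lag by one bin can change that exponent from a constant to order $\sqrt p$.

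Section II sets up the problem, and Section III states the results. Section IV applies them to specific lags, and Section V lists what remains open. All proofs are in Appendices A–C.

## II. Preliminaries and Problem Formulation

We write $e_1,\dots,e_s$ for the unit vectors of $\mathbb Z^s$, a prime for transposition, and $v^\pm=\max\{\pm v,0\}$. The set $\mathbb N$ includes $0$. Unless stated otherwise, the constants $d_i$ and those implied by $\mathcal O(\cdot)$ depend only on $s$.

Let $\mathbf a=[a_1,\dots,a_s]'$ be integer lags with $1\le a_1<\dots<a_s=p$. We assume that their greatest common divisor is $1$, since otherwise the process splits into independent interleaved copies. Given the past, $x_t\in\{0,1\}$ equals $1$ with probability
$$\lambda_t=\phi\Big(\mu+\sum_{i=1}^s\theta_i x_{t-a_i}\Big),\qquad \theta_i>0,\tag{1}$$
where the link $\phi$ is nondecreasing. The logistic link is $\phi(u)=e^u/(1+e^u)$. We call the times $t-a_i$ the *parents* of $t$.

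The window $X_t=(x_{t-p+1},\dots,x_t)$ is a Markov chain. We measure its memory by the mixing time
$$t_{\sf mix}:=\min\Big\{t:\max_{h,h'}\big\|\mathbb P_h(X_t\in\cdot)-\mathbb P_{h'}(X_t\in\cdot)\big\|_{TV}\le\tfrac12\Big\},$$
where $h,h'$ range over initial histories. The *relations* among the lags, and the length of the shortest one, are
$$\Lambda:=\{v\in\mathbb Z^s\setminus\{0\}:\mathbf a'v=0\},\qquad \ell:=\min_{v\in\Lambda}\|v\|_1 .$$

Our problem is the following: *determine how many lags are needed for $t_{\sf mix}$ to be superpolynomial in $p$, and find $t_{\sf mix}$ as a function of the lags when it is large.*

## III. Theoretical Results

### A. Models with Short Memory

**Theorem 1.** *Suppose that $\phi$ takes values in $[\pi_{\min},\pi_{\max}]\subset(0,1)$ on $I=[\mu,\mu+\sum_i\theta_i]$. If $\phi$ is convex on $I$, then*
$$t_{\sf mix}\le p\left\lceil\frac{\log 2p}{\log(1/\pi_{\max})}\right\rceil.$$
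*If $\phi$ is concave on $I$, or if $s\le2$, the bound holds with $\max\{\pi_{\max},1-\pi_{\min}\}$ in place of $\pi_{\max}$.*

No contraction condition is required. Long memory therefore needs at least three lags and a link whose curvature changes sign. From now on, $s\ge3$ and the link is logistic.

### B. Models Triggered by Coincidences

Define
$$\alpha_0:=-\mu,\qquad \alpha_i:=-\mu-\theta_i,\qquad \gamma:=\min_{j\ne k}(\mu+\theta_j+\theta_k).$$
Thus $\alpha_0$ is the log-odds against a spontaneous spike, and $\alpha_i$ is the log-odds against a spike supported by lag $i$ alone. Let $\alpha_{\min}$ and $\alpha_{\max}$ be the extremes of $\alpha_1,\dots,\alpha_s$. We assume
$$0<\alpha_{\min}\le\alpha_{\max}\le\gamma,\tag{$\star$}$$
so that one active parent is below threshold and two are above it. With $\|v\|_\alpha=\sum_i\alpha_i|v_i|$, define the *ignition cost*
$$\Gamma:=\alpha_0+\min_{v\in\Lambda}\Big\{\|v\|_\alpha-\max_{j:v_j>0}\alpha_j-\max_{k:v_k<0}\alpha_k\Big\}.\tag{2}$$
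For equal weights, $\Gamma=\alpha_0+(\ell-2)\alpha_1$.

**Theorem 2.** *Assume $(\star)$. There is a constant $d_1$ such that, for all lags, $\alpha_{\min}\ge d_1$ implies*
$$\log t_{\sf mix}\ge(1-d_1/\alpha_{\min})\,\Gamma.\tag{3}$$
*If the lags are fixed and $(\mu,\boldsymbol\theta)$ is multiplied by a gain $\beta\to\infty$, then*
$$t_{\sf mix}=\Theta(e^{\beta\Gamma}),\tag{4}$$
*with implied constants depending on $\mathbf a,\mu,\boldsymbol\theta$.*

The next theorem gives a matching upper bound when the parameters stay fixed and the lags grow.

**Theorem 3.** *There are constants $d_2,d_3$ such that, if $\alpha_{\min}\ge d_2$, $\gamma\ge d_2\alpha_{\max}$ and $\ell\ge e^{d_2\alpha_{\max}}\log p$, then*
$$\left|\frac{\log t_{\sf mix}}{\Gamma}-1\right|\le\frac{d_3}{\alpha_{\min}}.$$

### C. Models with General Thresholds

**Theorem 4.** *Let $\theta_i=\beta$ and $\mu=-\beta\nu$, where $r-1<\nu<r$ for an integer $2\le r\le s-1$. Put $r_*=\min\{r,s+1-r\}$ and $\Delta=\min\{\nu-r+1,r-\nu\}$. There is a constant $d_4$ such that, for all lags,*
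$$\frac{\Delta}{d_4}\,\ell^{\,r_*-1}\le\liminf_{\beta\to\infty}\frac{\log t_{\sf mix}}{\beta}\le\limsup_{\beta\to\infty}\frac{\log t_{\sf mix}}{\beta}\le d_4\Big(\frac{p}{\ell^{\,s-2}}\Big)^{r_*-1}.$$

***Remarks.*** The logistic link is convex exactly where $\phi\le1/2$. Theorem 1 thus shows that the cap of $1/2$ in [1] guarantees fast mixing for every excitatory logistic kernel. For excitatory kernels with linear or exponential links, any cap below $1$ suffices.

For equal weights, $(\star)$ reads $1<\nu\le3/2$. Exchanging $0$ and $1$ replaces $\nu$ by $s-\nu$. For three equal weights, (4) therefore covers the whole majority regime $1<\nu<2$. This model is a noisy version of Toom's rule on a twisted torus. Compared with [11], [12], the new points are the exact constant in the exponent and the upper bounds.

***Proof Sketches.*** Theorem 1 rests on the preservation of supermodularity, a device familiar from contact and threshold processes [15], [16]. For two lags, the corresponding ergodicity statement is classical in the theory of cellular automata [17].

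For (3), we lift the spike train to $\mathbb Z^s$. Activity stays rare until a cluster of spikes winds around a relation. We bound the probability of winding by a weighted form of Toom's argument. The lifting and the "poles" used below come from [10]–[12]. We combine them with a perimeter count of the kind used in bootstrap percolation [18], so that no constant is lost.

For the upper bounds, we pay $\Gamma$ to create one winding loop and show that its activity spreads to all times. At fixed gain the activity must survive a positive density of failures. We show this by steering a disagreement path, in the sense of [19], backwards into the loop.

Theorem 4 uses the dimension of a space of polynomials as a local potential. Polynomial methods for irreversible bootstrap percolation appear in [20], and reversible threshold rules on undirected tori are studied in [21].

***Extensions.*** For most lags, the bounds can be expressed through $p$ alone.

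**Corollary 1.** *Fix $\eta>0$. For large $\bar p$, all but a fraction $\eta$ of the lag vectors with $p\le\bar p$ satisfy the following, with constants depending on $s$, $\eta$ and the parameters.*

1. *For fixed parameters with $\alpha_{\min}\ge\max\{d_2,2d_3\}$ and $\gamma\ge d_2\alpha_{\max}$, we have $t_{\sf mix}=\exp(\Theta(p^{1/(s-1)}))$.*
2. *Both limits in Theorem 4 are $\Theta(p^{(r_*-1)/(s-1)})$.*

The exponent $(r_*-1)/(s-1)$ is at most $1/2$, with equality exactly for the majority of an odd number of lags.

## IV. Application to Specific Lag Patterns

Take three equal weights $\beta$ and $\nu=3/2$. Then (4) becomes
$$t_{\sf mix}=\Theta\big(e^{\beta(\ell+1)/2}\big).$$

*1) Clustered lags.* The lags $(89,92,95)$ have shortest relation $(1,-2,1)$, so $t_{\sf mix}=\Theta(e^{5\beta/2})$. The lags $(90,92,95)$ have shortest relation $(3,-5,2)$, so $t_{\sf mix}=\Theta(e^{11\beta/2})$. No diagnostic based on the weights alone can distinguish these two models.

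*2) A one-bin shift at large order.* For $m\ge2$, the lags $(m,m^2+1,m^2+m+1)$ have $\ell=3$. After the last lag is increased by one, a relation must satisfy
$$(v_2+2v_3)+(v_1+v_3)m+(v_2+v_3)m^2=0.$$
The three coefficients do not all vanish, and the first nonzero one is divisible by $m$. Hence $\ell\ge m/2$. The coefficient of $\beta$ in $\log t_{\sf mix}$ jumps from $2$ to more than $m/4$, which is of order $\sqrt p$.

## V. Conclusion and Future Work

Three excitatory lags are necessary and sufficient for superpolynomial memory when the spiking probabilities stay away from $0$ and $1$. In the logistic regimes studied here, the duration of that memory is set by the integer relations among the lags.

Our constants are not optimized. Theorem 3 does not reach the symmetric majority $\nu=3/2$, where we have the uniform bound (3) and the high-gain law (4). Theorem 4 is sharp only in order, and only at high gain. Kernels with inhibitory weights are not covered.

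## Appendix A: Proofs of Main Theorems

### A. Roadmap of the Proofs

This appendix proves the theorems from Proposition 1 and Lemmas 1–4. Proposition 1 and the geometric Lemmas 1 and 2 are proved in Appendix B. Lemmas 3 and 4 are proved in Appendix C.

### B. Preliminaries and Notation

Let $(U_t)_{t\in\mathbb Z}$ be independent and uniform on $[0,1]$, and set $x_t=\mathbf 1\{U_t\le\lambda_t\}$ for $t\ge1$. Let $\underline x$ and $\overline x$ be the trajectories that equal $0$ and $1$, respectively, at all $t\le0$. Every other trajectory lies between them. The maximal total variation distance is submultiplicative in $t$, so
$$\mathbb P\big(\underline x=\overline x\text{ at $p$ consecutive times in }[1,t]\big)\ge q\quad\Longrightarrow\quad t_{\sf mix}\le t\lceil1/q\rceil.\tag{5}$$
We use Harris' inequality [22]: if finitely many events are all decreasing in $U$, the probability of their intersection is at least the product of their probabilities.

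Write $\tau(z)=\mathbf a'z$ for $z\in\mathbb Z^s$.

**Proposition 1.**
*(a) $\ell=\mathcal O(p^{1/(s-1)})$.*
*(b) Among lag vectors with $p\le\bar p$, the fraction with $\ell\le h$ is $\mathcal O(h^{s-1}/\bar p)$.*
*(c) For some $J=\mathcal O(p/\ell^{s-2})$, the set $\tau(\{0,\dots,J\}^s)$ contains $p$ consecutive integers.*

Connectivity in $\mathbb Z^s$ refers to nearest neighbors. For $z\in C\subset\mathbb Z^s$, the parents of $z$ in $C$ are the points $z-e_i\in C$. Define
$$(c(z),w(z))=\begin{cases}(\alpha_0,2)&\text{if $z$ has no parent in }C,\\(\alpha_i,1)&\text{if its only parent in $C$ is }z-e_i,\\(0,0)&\text{otherwise.}\end{cases}$$
For $T\subset C$, let $c(T)$ and $w(T)$ be the sums over $T$, with parents still counted in $C$. Condition $(\star)$ gives $\alpha_j+\alpha_k\le\alpha_0$ for $j\ne k$. In particular, $c(T)\ge\alpha_{\min}w(T)$.

**Lemma 1 (Skeletons).** *Let $C$ be finite and connected, and let $y,y'\in C$. There is a connected $T\subset C$ containing $y$ and $y'$ such that*
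$$|T|\le s\,w(T),\qquad w(T)\ge2+\tfrac12\|y-y'\|_1 .$$
*If neither point strictly exceeds the other in every coordinate, we may also require*
$$c(T)\ge\alpha_0+\|y-y'\|_\alpha,\qquad w(T)\ge2+\|y-y'\|_1.$$

We call such a $T$ a *skeleton*. A finite set $A\subset\mathbb Z$ is *unwound* if $\tau$ is injective on each component of $\tau^{-1}(A)$, and *wound* otherwise.

**Lemma 2 (First winding).** *If $A$ is wound, there is a time $t'$ such that $A'=A\cap(-\infty,t')$ is unwound and some component of $\tau^{-1}(A')$ contains a skeleton with $c(T)\ge\Gamma$ and $w(T)\ge\ell$.*

We will also count labelled sets. At most $(2s)^{2n}$ connected $n$-point sets contain a given point. If each point carries one of $s+2$ labels, the count is at most $K^n$, where $K=4s^2(s+2)$.

### C. Proof of Theorem 1

Let $\mathcal K$ be the cone of increasing functions on $\{0,1\}^p$ whose mixed second differences $\partial_{ij}$, $i\ne j$, are nonnegative. If $\phi$ is convex, the spiking probability $\lambda$, as a function of the window, belongs to $\mathcal K$.

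We first show that the transition operator $\mathcal P$ preserves $\mathcal K$. For $F\in\mathcal K$, write $\mathcal PF=A+\lambda G$. Here $A$ and $A+G$ are the values of $F$ after shifting the window and appending $0$ or $1$. Both belong to $\mathcal K$, and $G$ is nonnegative and increasing. Hence $\mathcal PF$ is increasing. On a two-dimensional face with corners indexed by $0,i,j,ij$,
$$\begin{aligned}\partial_{ij}(A+\lambda G)&=\partial_{ij}(A+\lambda_0G)+(\lambda_{ij}-\lambda_0)G_{ij}-(\lambda_i-\lambda_0)G_i-(\lambda_j-\lambda_0)G_j\\&\ge(\lambda_{ij}-\lambda_i-\lambda_j+\lambda_0)G_{ij}\ \ge\ 0 .\end{aligned}$$

Next, let $b_i\ge0$ be the increments of $F$ when the coordinates are switched on in order. Their sum is $\operatorname{osc}F:=F(\mathbf 1)-F(\mathbf 0)$. Since increments of $F$ are increasing, $F(y)\le F(\mathbf 0)+\sum_ib_iy_i$. Each coordinate of $X_p$ has mean at most $\pi_{\max}$, so
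$$F(\mathbf 0)\le\mathcal P^pF\le F(\mathbf 0)+\pi_{\max}\operatorname{osc}F.$$
Iterating with $F(y)=\sum_iy_i$ gives $\mathbb P(\underline X_{kp}\ne\overline X_{kp})\le p\,\pi_{\max}^k$. This proves the convex case.

If all $\partial_{ij}\lambda\le0$, apply the same argument to $1-x_t$. This covers concave links. When $s\le2$, the function $\lambda$ has at most one nonzero mixed difference, so one of the two cases applies. ∎

### D. Proof of Theorem 2

**Step 1: Lower bound.** Let $A=\{t'\in[1,t]:\underline x_{t'}=1\}$. If $A$ is wound, Lemma 2 gives a skeleton of cost at least $\Gamma$. If $A$ is unwound and contains $t$, Lemma 1 gives a skeleton through a lift of $t$, of cost at least $\alpha_0$. In both cases $\tau$ is injective on $T$, we have $|T|\le s\,c(T)/\alpha_{\min}$, and
$$U_{\tau(z)}\le e^{-c(z)}\quad\text{for all }z\in T.$$
For a fixed set with fixed labels $c(z)$, this event has probability $e^{-c(T)}$.

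Put $\kappa=s\log(2K)/\alpha_{\min}$, which is at most $1/2$ for large $d_1$. Summing over such labelled sets through a given point gives
$$\sum_{c(T)\ge g}e^{-c(T)}\le e^{-(1-\kappa)g}\sum_{n\ge1}K^ne^{-\kappa\alpha_{\min}n/s}=e^{-(1-\kappa)g}.$$
Translating by a relation does not change the event, so one lift of each time suffices. Therefore
$$\mathbb P(\underline x_t=1)\le e^{-(1-\kappa)\alpha_0}+t\,e^{-(1-\kappa)\Gamma}.$$
For large $d_1$, this is at most $1/5$ whenever $t\le e^{(1-\kappa)\Gamma}/10$.

The process $1-x_t$ is logistic, with the same weights and baseline $-\mu-\sum_i\theta_i$. This baseline is at most $\mu$, because
$$2\mu+\sum_i\theta_i\ge(\mu+\theta_1)+(\mu+\theta_2+\theta_3)\ge\gamma-\alpha_{\max}\ge0.$$
By monotonicity, $\mathbb P(\overline x_t=0)\le1/5$ for the same $t$. Hence $t_{\sf mix}\ge e^{(1-\kappa)\Gamma}/10$. Since $\Gamma\ge\alpha_{\min}$, this gives (3). The ratio $\Gamma/\alpha_{\min}$ does not depend on the gain, so the lower bound in (4) follows too.

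**Step 2: The loop.** From here on, the gain is absorbed into the parameters. Put $\delta=\phi(-\alpha_{\max})$ and $\epsilon=\phi(-\gamma)\le\delta$. Call $t$ *easy* if $U_t\le\delta$, and *blocked* if $U_t>1-\epsilon$. An easy time with an active parent spikes. So does an unblocked time with two active parents.

Let $v$ attain (2). Put $L^\pm=\|v^\pm\|_1$, $L=L^++L^-$ and $P=\tau(v^+)=\tau(v^-)$. Since $(L-2)\alpha_{\min}\le\Gamma-\alpha_0\le(\ell-2)\alpha_{\max}$,
$$\ell\le L\le\min\{\Gamma,\ \ell\alpha_{\max}\}/\alpha_{\min}.\tag{6}$$
Choose paths $f,g:\mathbb Z\to\mathbb Z^s$, with increments in $\{e_1,\dots,e_s\}$, such that
$$f(0)=g(0)=0,\qquad f(m+L^+)=f(m)+v^+,\qquad g(n+L^-)=g(n)+v^-.$$
Let the last steps into $f(L^+)$ and $g(L^-)$ use the indices that attain the two maxima in (2). The two paths use disjoint sets of lags.

The *loop* at $t_0$ consists of the times $t_0+\tau(f(m))$ for $0\le m\le L^+$, and $t_0+\tau(g(n))$ for $0\le n\le L^-$. Let $E(t_0)$ be the event that:

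- $U_{t_0}\le\phi(-\alpha_0)$;
- $U\le\phi(-\alpha_i)$ at each intermediate loop time entered by lag $i$;
- the common endpoint $t_0+P$ is not blocked.

This event is decreasing, and it forces $\underline x=1$ on the loop. Since $\phi(-u)\ge e^{-u}/2$ for $u\ge0$, Harris' inequality gives
$$\mathbb P(E(t_0))\ge2^{-L}e^{-\Gamma}.\tag{7}$$

Give $(m,n)\in\mathbb Z^2$ the time $t_0+\tau(f(m)+g(n))$. This time is invariant under the *period* $(L^+,-L^-)$. Define
$$Q=\mathbb N^2+\mathbb Z\,(L^+,-L^-),\qquad Q^\circ=Q+(1,1).$$
Modulo the period, $Q\setminus Q^\circ$ has $L$ points, and their times form the loop. For $(m,n)\in Q^\circ$, both $(m-1,n)$ and $(m,n-1)$ lie in $Q$, and they give two distinct parents.

**Step 3: Spreading at high gain.** In this step, constants may depend on $\mathbf a$ and $v$. Let $N=\lceil1/\delta\rceil$, which exceeds $p$ and $P$ at high gain. Let $t_1=(3P+3)N$, and cut $[1,t_1]$ into blocks of length $N$. Consider three decreasing events:

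1. $E(t_0)$ holds for some $t_0\in[1,N]$.
2. No time in $[1,t_1]$ is blocked.
3. Each block contains an easy time in each residue class modulo $P$.

Attempts spaced $P+1$ apart are independent, and $Ne^{-\Gamma}\to0$. By (7), the first event has probability $\Omega(Ne^{-\Gamma})$. The other two have probability bounded below, because $\epsilon\le\delta$ and $N\delta\to1$.

Suppose all three occur. For $u\in\mathbb N^s$, say that *sheet $u$ is active from $t$* if $\underline x=1$ at every time $t_0+\tau(f(m)+g(n)+u)$ lying in $[t,t_1]$.

By induction on time, $\underline x=1$ on $Q$ up to time $t_1$. Every $(m,n)$ with time at least $t_0+P$ lies in $Q$: after shifting by periods so that $0\le m<L^+$, we must have $n>0$. Thus sheet $0$ is active from $t_0+P$.

If sheet $u$ is active from $t$, then sheet $u+e_i$ is active from $t+p+2N$. To see this, suppose by symmetry that $g$ does not use lag $i$, and fix $m$. As $n$ varies, the times in the new sheet include a full residue class modulo $P$. One of them in $[t+p,t+p+2N]$ is easy, and it spikes because its lag-$i$ parent does. Each later one has two active parents, namely its lag-$i$ parent and its predecessor along $g$.

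Every residue modulo $P$ equals $\tau(u)$ for some $u\in\mathbb N^s$ with $\|u\|_1<P$. Hence $\underline x=1$ throughout the last block. Harris' inequality and (5) give $t_{\sf mix}=\mathcal O(N\cdot e^\Gamma/N)=\mathcal O(e^\Gamma)$. ∎

### E. Proof of Theorem 3

In view of (3), only the upper bound is needed. We take $d_2$ large. The hypotheses make $\delta$ small and give
$$\epsilon\le\delta^{d_2/2},\qquad \ell\ge\delta^{-d_2/2}\log p.\tag{8}$$

**Step 1: Disagreements.** Define a set $B$ of positive times recursively: $t\in B$ if $t$ is blocked or has at least two parents in $B$. Since $s\ge3$, induction shows that $\overline x_t=1$ outside $B$. Call $t$ *bad* if $t$ or one of its parents lies in $B$.

Call $t$ a *disagreement* if $\underline x_t<\overline x_t$. At a disagreement:

- (R1) some parent is a disagreement;
- (R2) if $t$ is not bad, all parents except at most one are disagreements;
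- (R3) if $t$ is easy and not bad, all parents are disagreements.

These are trivial for $t\le0$, and (R1) follows from the coupling. If $t\ge1$ is not bad, then $\overline x=1$ at all its parents and $t$ is not blocked. So $\underline x_t=0$ allows at most one parent with $\underline x=1$, and none if $t$ is easy.

A *backward path* moves repeatedly from a time to one of its parents. Let $W(t,n)$ be the event that some backward path of $n$ times, starting at $t$, contains at least $\rho n$ bad times. This event is increasing in $U$.

**Lemma 3.** *There is a constant $d_5$ such that, if $0<\rho\le1/2$, $\epsilon\le\rho^{d_5}$ and $\ell\ge40$, then for all $1\le t\le t_*$ and $n\ge1$,*
$$\mathbb P(W(t,n))\le\epsilon^{\rho n/10}+2\ell t_*\epsilon^{\rho\ell/100}.$$

We apply the lemma with
$$R=\lceil\delta^{-2}\rceil,\qquad M=2(s+1)R,\qquad \rho=1/(16RM).$$

**Step 2: Steering.** Take the loop at $t_0=1$. A *state* is a triple $\sigma=(m,n,u)\in\mathbb Z^2\times\mathbb Z^s$, with time $t_\sigma=1+\tau(f(m)+g(n)+u)$. A *sheet move* lowers $m$ or $n$ by one, and an *offset move* lowers some $u_i$ by one. Every move goes to a parent, and the two sheet moves use different lags.

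Let $D(m,n)$ be the least number of sheet moves needed to leave $Q^\circ$. Since $Q^\circ$ is an increasing set, a sheet move lowers $D$ by $0$ or $1$. For $k\in\{1,2,4,\dots\}$, a state has *rank* $k$ if
$$D=Mk,\qquad 3k/4\le u_i\le k\quad\text{for all }i.$$

From a state of rank $k$ we run a *round* with target $k'=\lfloor k/2\rfloor$. The *preferred* move lowers the first $u_i$ that exceeds $k'$. If there is none and $D>Mk'$, it is the first sheet move that lowers $D$. Otherwise the round ends. Starting from a disagreement, we choose moves as follows.

- At a bad time, make an offset move to a disagreement. We call this move *forced*.
- At any other time, make the preferred move if it leads to a disagreement.
- Failing that, make the first sheet move whose lag differs from that of the preferred move. We call this a *detour*.

By (R1) and (R2), the path stays on disagreements. By (R3), detours start only at times that are not easy.

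**Step 3: Completing a round.** Given $\sigma$, the path is determined by a word whose letters are "detour", "preferred", and the $s$ forced moves. Let $S(\sigma,q)$ be the event that some executable word of length $Rq$ has at most $q$ non-detours, and all its detours start at times that are not easy. This event is increasing. The times along a word are distinct, so for small $\delta$,
$$\mathbb P(S(\sigma,q))\le(e(s+1)R)^q(1-\delta)^{(R-1)q}\le e^{-q/(2\delta)}.$$
For $\sigma$ of rank $k$, define the failure event
$$F(\sigma)=W(t_\sigma,2RMk)\cup S(\sigma,(s+1)k)\cup S(\sigma,2Mk).$$

Suppose $F(\sigma)$ does not occur. Fewer than $k/8$ of the first $2RMk$ moves are then forced. There are at most $sk$ preferred offset moves. So all $u_i\le k'$ after fewer than $(s+1)Rk=Mk/2$ moves, at which point $D>Mk'$ still holds.

There are also at most $Mk$ preferred sheet moves. Since $sk+Mk+k/8\le2Mk$, the round ends in fewer than $2RMk$ moves. At its end,
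$$D=Mk',\qquad k'-k/8<u_i\le k'\quad\text{for all }i.$$
If $k\ge2$, this state has rank $k/2$. If $k=1$, it has $u=0$ and has just left $Q^\circ$, so its time lies on the loop.

Let $k_*$ be the least power of two that is at least $4J$, with $J$ from Proposition 1(c). Suppose that $E(1)$ holds and that no $F(\sigma)$ of rank at most $k_*$ occurs. A disagreement of rank $k_*$ would lead to a disagreement on the loop, which is impossible. The times of the states of rank $k_*$ include $p$ consecutive integers, because $u$ ranges over a cube of side $k_*/4$. So $\underline x$ and $\overline x$ agree at $p$ consecutive times.

**Step 4: Probability of success.** The event $F(\sigma)$ depends only on $\sigma$ modulo the period. There are at most $L(Mk+1)(k+1)^s$ such classes of rank $k$. All relevant times lie in $[1,t_*]$, where $t_*=1+p(L+Mk_*+sk_*)$. By (6) and Proposition 1, both $t_*$ and the total number of classes are $(p/\delta)^{\mathcal O(1)}$.

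Lemma 3 gives
$$\mathbb P(F(\sigma))\le\epsilon^{k/80}+2e^{-k/\delta}+2\ell t_*\epsilon^{\rho\ell/100}.$$
By (8), for large $d_2$,
$$\sum_{k\ge1}(Mk+1)(k+1)^s\big(\epsilon^{k/80}+2e^{-k/\delta}\big)\le\tfrac14,\qquad \epsilon^{\rho\ell/100}\le\epsilon^{\log p}\le(p/\delta)^{-d_2/4}.$$
Thus each failure has probability at most $1/2$, and these probabilities sum to at most $L$. By Harris' inequality and (7), the event in Step 3 has probability at least $2^{-L}e^{-\Gamma}e^{-2L}$.

Now (5) gives $\log t_{\sf mix}\le\Gamma+3L+\log(2t_*)$. Finally, $\log t_*=\mathcal O(\ell)$ by (8), and $\ell\le L\le\Gamma/\alpha_{\min}$ by (6). ∎

### F. Proof of Theorem 4

Exchanging $0$ and $1$ if necessary, we assume $r=r_*$.

For the upper bound, take $J$ from Proposition 1(c). Require $U\le\phi(-\beta\nu)$ at the times $1+\tau(u)$ for which $u\in\{0,\dots,J\}^s$ has fewer than $r$ nonzero coordinates. There are $\mathcal O(J^{r-1})$ such times. Require also $U_t\le\phi(\beta\Delta)$ for $1\le t\le1+sJp$, an event whose probability tends to one.

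Every other point of the cube has at least $r$ parents in the cube. So the whole cube spikes, and it covers $p$ consecutive times. By Harris' inequality, this has probability at least $\exp(-\mathcal O(\beta J^{r-1}))$ for large $\beta$. The upper bound follows from (5).

For the lower bound, call $t$ a *fault* of a binary sequence if the sequence equals $1$ at $t$ and at fewer than $r$ parents of $t$.

**Lemma 4.** *There are $d_6=d_6(s)>0$ and $N=N(\mathbf a)$ with the following property. Let $b=\lfloor d_6\ell^{r-1}\rfloor$, and let a binary sequence vanish at all nonpositive times. Suppose that, up to time $t$, any $\ell p$ consecutive times contain at most $b$ faults, and that $(t-N,t]$ contains none. Then the sequence vanishes on $(t-p,t]$.*

Given the past, a time is a fault of $\underline x$ with probability at most $e^{-\beta\Delta}$. The same holds for $1-\overline x$, because $s+1-r\ge r$. For either sequence, the hypotheses of Lemma 4 fail with probability at most
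$$t(\ell p)^{b+1}e^{-\beta\Delta(b+1)}+Ne^{-\beta\Delta}.$$
For $t=\lfloor\exp(\beta\Delta d_6\ell^{r-1})\rfloor$, this tends to zero. With probability tending to one, we then have $\underline X_t=\mathbf 0$ and $\overline X_t=\mathbf 1$. Hence $t_{\sf mix}>t$ for large $\beta$. ∎

### G. Proof of Corollary 1

By Proposition 1(a) and (b), $\ell=\Theta(p^{1/(s-1)})$ and $p=\Theta(\bar p)$ outside a fraction $\eta$ of the lag vectors. For fixed parameters, $\Gamma=\Theta(\ell)$, and the condition on $\ell$ in Theorem 3 holds for large $\bar p$. Theorems 3 and 4 now give the two claims. ∎

## Appendix B: Proofs of Proposition 1 and Lemmas 1 and 2

### A. Proof of Proposition 1

(a) The map $\tau$ sends $\{0,\dots,h\}^s$ into $[0,shp]$. It is not injective once $h^{s-1}\ge sp$, and then $\ell\le sh$.

(b) We may assume $h\le\bar p$. A shortest relation $v$ has coprime entries. Let $q=\|v\|_\infty=|v_j|$. The lags other than $a_j$ determine $a_j$, and they satisfy $\sum_{i\ne j}v_ia_i\equiv0\pmod q$. By coprimality, this congruence has $q^{s-2}$ solutions modulo $q$.

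So at most $\lceil\bar p/q\rceil^{s-1}q^{s-2}\le(2\bar p)^{s-1}/q$ lag vectors have the relation $v$. There are $\mathcal O(q^{s-1})$ vectors $v$ with $\|v\|_\infty=q$. Sum over $q\le h$ and divide by the number $\Theta(\bar p^s)$ of lag vectors.

(c) The lattice $\{u\in\mathbb Z^{s-1}:\sum_{i<s}a_iu_i\equiv0\pmod p\}$ has index $p$. Each nonzero element extends to a relation with $|v_s|\le\|u\|_1$, so it has length at least $\ell/2$. By Minkowski's second theorem [23], the product of the successive minima is $\mathcal O(p)$. The largest is therefore $\mathcal O(p/\ell^{s-2})$.

It follows that $\{0,\dots,J_0\}^{s-1}$ meets every coset, for some $J_0=\mathcal O(p/\ell^{s-2})$. Each residue modulo $p$ is then attained by a sum $\sum_{i<s}a_iu_i<sJ_0p$. Adding at most $sJ_0$ copies of $a_s=p$ moves that sum into $[sJ_0p,sJ_0p+p)$. Take $J=sJ_0$. ∎

### B. Proof of Lemma 1

Choose any $y^1,\dots,y^s\in C$, called *poles*. Put
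$$m=[y^1_1,\dots,y^s_s]',\qquad \Phi=\sum_{i=1}^s\mathbf 1'(m-y^i),\qquad \boldsymbol\alpha=[\alpha_1,\dots,\alpha_s]'.$$
Let $b(T)$ be the coordinatewise minimum of $T$. We claim that some connected $T\subset C$ containing all the poles satisfies
$$|T|-1+\Phi\le s\,(w(T)-2),\tag{9}$$
$$\boldsymbol\alpha'(m-b(T))\le c(T)-\alpha_0.\tag{10}$$
The construction will not depend on the costs. The proof uses only that they are positive and that $\alpha_j+\alpha_k\le\alpha_0$ for $j\ne k$. So (10) will also hold with $(\mathbf 1,2,w)$ in place of $(\boldsymbol\alpha,\alpha_0,c)$.

We use induction on $|C|$. For a single point, both sides of (9) and (10) vanish. Otherwise, let $z$ maximize $\mathbf 1'z$ over $C$. Removing $z$ changes no other point's parents, and each component of $C\setminus\{z\}$ contains a parent of $z$.

**Case 1: No pole is at $z$.** If one component contains all the poles, apply the induction hypothesis to it. Otherwise, let $C_1,\dots,C_k$ be the components containing poles, where $2\le k\le s$. Choose parents $z-e_{j_q}\in C_q$. The indices $j_q$ are distinct.

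In $C_q$, keep the poles that lie there and place all the others at $z-e_{j_q}$. The induction hypothesis gives a set $T_q$, which contains $z-e_{j_q}$. Thus $T=\{z\}\cup\bigcup_qT_q$ is connected.

Each pole index now has its original pole and $k-1$ new ones, and each new pole has coordinate sum $\mathbf 1'z-1$. Hence, with vector inequalities read coordinatewise,
$$\sum_qm^q\ge m+(k-1)z-\sum_qe_{j_q},\qquad \sum_q\Phi_q\ge\Phi-s.$$
Summing (9) over $q$ gives
$$|T|-1+\Phi\le s(w(T)-2k)+k+s\le s(w(T)-2).$$
Since each $b(T_q)\le z$, we also have $\sum_qb(T_q)\le b(T)+(k-1)z$. Summing (10) gives
$$\boldsymbol\alpha'(m-b(T))\le c(T)-k\alpha_0+\sum_q\alpha_{j_q}\le c(T)-\alpha_0.$$

**Case 2: Some poles are at $z$.** Move each such pole $y^i$ to a parent $z-e_j\in C$, with $j\ne i$ whenever possible. Case 1 gives a set $\widetilde T$ for the new poles. Put $T=\widetilde T\cup\{z\}$, so that $b(T)=b(\widetilde T)$.

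If $z$ has at least two parents, then $\widetilde m=m$ and $\widetilde\Phi\ge\Phi+1$. Both inequalities follow.

If $z-e_j$ is the only parent, then $\widetilde m\ge m-e_j$ and $\widetilde\Phi\ge\Phi+1-s$. In this case $C\setminus\{z\}$ is connected, so $z\notin\widetilde T$. Adding $z$ raises $w$ by $1$ and $c$ by $\alpha_j$, which compensates for both losses. This proves the claim.

**Choice of poles.** Suppose neither of $y,y'$ strictly exceeds the other in every coordinate. Place pole $i$ at whichever has the larger $i$th coordinate, breaking ties so that both points are used. Then $m=\max\{y,y'\}$, $\Phi\ge0$ and $b(T)\le\min\{y,y'\}$. All the assertions follow from (9) and (10).

Otherwise, say $y>y'$ in every coordinate. Let $i$ minimize $y_i-y'_i$. Place pole $i$ at $y'$ and the others at $y$. Then
$$\Phi=\|y-y'\|_1-s(y_i-y_i')\ge0,\qquad \mathbf 1'(m-b(T))\ge(1-1/s)\|y-y'\|_1,$$
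which gives the first two assertions. ∎

### C. Proof of Lemma 2

Let $t'$ be the first time at which $A\cap(-\infty,t']$ is wound. Some path in its preimage joins two distinct points with the same time. This path projects to a closed walk whose lift has nonzero displacement. By minimality, the walk visits $t'$.

Start the walk at $t'$ and split it into excursions from $t'$. One excursion has a nonzero displacement $v\in\Lambda$. Its lift runs from some $z$ to $z+v$. The first and last interior points, $y=z-e_j$ and $y'=z+v-e_k$, lie in one component of $\tau^{-1}(A')$.

Since $|\tau(y-y')|<p$, neither point strictly exceeds the other in every coordinate. Moreover, $\|y-y'\|_1\ge\ell-2$ and
$$\|y'-y\|_\alpha=\|v+e_j-e_k\|_\alpha\ge\|v\|_\alpha-\max_{i:v_i<0}\alpha_i-\max_{i:v_i>0}\alpha_i\ge\Gamma-\alpha_0 .$$
Lemma 1 completes the proof. ∎

## Appendix C: Proofs of Lemmas 3 and 4

### A. Proof of Lemma 3

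**Step 1: Large clusters.** A *certificate* is a connected set $T$ on which $\tau$ is injective, together with a subset $T_0$ such that $|T|\le2s|T_0|$. It is *present* if all times in $\tau(T_0)$ are blocked. For small $\epsilon$, the certificates through a given point satisfy
$$\sum_{|T_0|\ge g}\epsilon^{|T_0|}\le\epsilon^{g/2}\sum_{n\ge1}K^n\epsilon^{n/(4s)}\le\epsilon^{g/2}.\tag{11}$$

Let $A=B\cap[1,t_*]$. A time in $A$ with fewer than two parents in $A$ is blocked. So a skeleton on which $\tau$ is injective gives a present certificate, with $T_0=\{z\in T:w(z)>0\}$ and $|T_0|\ge w(T)/2$.

Let $H$ be the event that $A$ is wound, or that some component of $\tau^{-1}(A)$ has $\ell_1$-diameter at least $\ell/2$. On $H$, Lemma 1 or Lemma 2 gives a present certificate with $|T_0|\ge\ell/8$. Hence $\mathbb P(H)\le t_*\epsilon^{\ell/16}$.

**Step 2: Short paths.** Let $n\le\ell/4$ and $b=\lceil\rho n\rceil$, and suppose that $W(t,n)\setminus H$ occurs. Lift the path from a fixed lift of $t$, and list $b$ bad points $z^1,\dots,z^b$ in order. Choose $y^h\in\tau^{-1}(A)$ equal to $z^h$ or to some $z^h-e_i$. Then
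$$|h-h'|-1\le\|y^h-y^{h'}\|_1\le n+1<\ell/2.$$

Distinct components containing these points have disjoint images under $\tau$. Otherwise, one would be the translate of the other by a relation of length less than $\ell/2+\ell/2$.

Suppose a component contains $y^h$ for exactly $m$ indices $h$. Apply Lemma 1 to the first and last of these points. This gives a present certificate through the first, with $|T_0|\ge m/4$. Certificates from different components involve disjoint sets of the variables $U$.

We now take a union bound. Each coordinate of $z^1,\dots,z^b$ is monotone and ranges over at most $n$ values. So there are at most $\binom{n+b-1}{b}^s\le(2e/\rho)^{sb}$ choices of these points. There are $(s+1)^b$ choices of the $y^h$. Recording each count $m$ at the first index of its component gives at most $4^b$ possibilities. By (11), for large $d_5$,
$$\mathbb P(W(t,n)\setminus H)\le\big[4(s+1)(2e/\rho)^s\epsilon^{1/8}\big]^b\le\epsilon^{\rho n/10}.$$

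**Step 3: Long paths.** If $n>\ell/4$, cut the path into pieces with lengths between $\ell/10$ and $\ell/4$. In some piece, a fraction at least $\rho$ of the times are bad. That piece starts in $[1,t_*]$, because nonpositive times are never bad. Step 2 gives $\mathbb P(W(t,n)\setminus H)\le\ell t_*\epsilon^{\rho\ell/100}$. Adding $\mathbb P(H)$ proves the lemma in both cases. ∎

### B. Proof of Lemma 4

If $b=0$, the sequence vanishes up to time $t$. Assume $b\ge1$, and put $h=\lfloor\ell/(2s+3)\rfloor$. For small $d_6$, the condition $b\ge1$ makes $\ell$ large, so $h\ge\ell/(4s+6)$.

**Step 1: A potential.** For $1\le i\le s$, define the polynomial
$$\xi_i(y)=1+\sum_{j=1}^{r-1}i^{\,j}y_j .$$
By the Vandermonde determinant, any $r$ of these form a basis of the affine functions of $y$. Write $\xi^u=\prod_i\xi_i^{u_i}$. For $t'\le t$, let
$$V_n(t')=\operatorname{span}\{\xi^u:u\in\mathbb N^s,\ \|u\|_1=n,\ x_{t'-\tau(u)}=1\},\qquad \chi_n(t')=\dim V_n(t').$$
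Let $\zeta_n$ be the number of these $u$ for which $t'-\tau(u)$ is a fault. Let $V$ be the span of the remaining $\xi^u$, so that $k:=\dim V\ge\chi_n-\zeta_n$.

A spike that is not a fault has $r$ active parents. Hence $V_{n+1}$ contains $V$ and every $y_jV$.

Suppose $k\ge1$, and fix a monomial order. The leading exponents of $V$ form a $k$-point set $\mathcal M\subset\mathbb N^{r-1}$, and those of $V_{n+1}$ include $\mathcal M\cup(\mathcal M+e_j)$. Each line in direction $j$ that meets $\mathcal M$ contributes a new exponent. By the Loomis–Whitney inequality [24], the product over $j$ of the numbers of such lines is at least $k^{r-2}$; for $r=2$ this is trivial. Therefore
$$\chi_{n+1}\ge k\big(1+k^{-1/(r-1)}\big).\tag{12}$$
In particular, $\chi_n\le\chi_{n+1}+\zeta_n$, and this also holds when $k=0$.

**Step 2: Contraction.** Put $Y(t')=\chi_{sh}(t')$ and $Y^*=\max_iY(t'-ha_i)$. Every $u$ with $\|u\|_1=(s+1)h$ has a coordinate at least $h$. Hence $\chi_{(s+1)h}(t')\le sY^*$.

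The vectors with $\|u\|_1\le(s+1)h$ have distinct times, because $2(s+1)h<\ell$. So $\sum_{n\le(s+1)h}\zeta_n$ is at most the number $\zeta\le b$ of faults in $(t'-\ell p,t']$.

Suppose $Y^*\le2b$. Then $\chi_n\le(2s+1)b$ for $sh\le n\le(s+1)h$. With $\omega=((2s+1)b)^{-1/(r-1)}$, inequality (12) gives
$$\chi_n\le\zeta_n+\chi_{n+1}/(1+\omega),\qquad sh\le n<(s+1)h.$$
For small $d_6$, we have $(1+\omega)^h\ge2^{\omega h}\ge2s$. Iterating over these $h$ levels yields
$$Y(t')\le\zeta+Y^*/2.$$

Since $Y=0$ at nonpositive times, induction gives $Y\le2b$ up to time $t$. After the first $\ell p$ steps of a stretch without faults, the bound on $Y$ halves every $\ell p$ steps. As $Y$ is an integer, it vanishes after a time depending only on $\mathbf a$.

Finally, $Y(t')=0$ implies $x_{t'-sha_1}=0$. For large $N$, the sequence therefore has $p$ consecutive zeros in $(t-N,t]$. With no further faults, it remains zero up to time $t$. ∎
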